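# High-Dimensional Structured Bandits: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen, Cai and Jordan (2020) bound the regret of an exploration-free algorithm for structured bandits with a sparse parameter. In this paper, we give a short, self-contained proof of their bound. The regret of each round is dominated using a single random variable whose fourth moment is at most 3. One inequality then replaces the separate analyses of short, intermediate and long episodes and the integration of tail probabilities. The proof also supplies two missing steps: the feasibility of the estimation program, and the control of regret when the error leaves the sparse cone. The curvature condition is taken on the Euclidean unit ball. For the $\ell_1$ ball printed in the source, we show that the stated bound is false and prove the sharp replacement.

## 1 Introduction

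In a structured bandit, all actions share an unknown parameter $\beta\in\mathbb R^d$, so the response to one action carries information about the others. If every action is informative enough, the learner can act greedily. Dynamic pricing with known price sensitivity and linear contextual bandits with diverse contexts are the standard examples.

The main theorem of Li et al. (2020, Theorem 4.1) quantifies this for an $s$-sparse parameter. Their algorithm fits a Dantzig selector on episodes of doubling length. Suppose that rewards are bounded by $R$, and that an error of size $\kappa$ in the sparse cone costs at most $L_d\kappa^\alpha$. The regret is then of order $Rs\log d+L_d\,s\log d\log T$ for $\alpha=2$, with a corresponding polynomial rate for $\alpha<2$.

The difficulty comes from the tuning parameter, which is of order $\sqrt{\log d/n}$ for $n$ samples. The noise exceeds this level with a probability that is polynomially small in $d$ but need not vanish as $n$ grows. Charging the maximal regret on that event would give a bound linear in $T$. The original proof therefore separates the ranges $n\lesssim s\log d$, $s\log d\lesssim n\lesssim d^2$ and $n\gtrsim d^2$. In the last range it splits the sample space into three events and integrates a tail bound.

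Our contributions are as follows. First, we measure the excess noise by a variable $W\ge1$ with $\mathbb EW^4\le3$. Writing $\delta\asymp\sqrt{s\log d/n}$, we show that on the curvature event, for every $n$,

$$
\text{conditional expected regret of a round}\ \lesssim\ (L_d\,\delta^\alpha+R\,\delta^4)\,W^4 .
$$

The theorem follows by taking expectations and summing over rounds.

Second, the reward condition concerns only errors in the cone, whereas Lemma 8.2 of Li et al. also bounds regret by estimation error on an event where the error may lie outside it. We justify such a bound by showing that any error can be replaced, context by context, by a cone vector leading to the same action.

Third, we determine how the theorem depends on the ball in the curvature condition. This part is not needed for the main proof.

### 1.1 Related works

The closest earlier analysis is that of Javanmard and Nazerzadeh (2019), who obtain regret $O(s\log d\log T)$ for dynamic pricing. The doubling episodes and the division into three ranges of episode length appear there. From their work and from Li et al. (2020) we keep the idea that a crude, dimension-dependent error bound is affordable on a polynomially unlikely event.

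Another approach enlarges the tuning parameter to order $\sqrt{\log(dt)/t}$, as in Oh et al. (2020). The exceptional event can then be discarded, but the resulting bound has $\log(dT)$ in place of $\log d$. Bellec et al. (2018) prove bounds in expectation for the penalized Lasso without this enlargement. They treat linear regression and use a finer concentration argument. Liu and Song (2025) show, for bandits with arm-specific parameters, that thresholding can improve on the Lasso rate. We make no claim of minimax optimality.

Our deterministic estimate for small noise is the classical one for the Dantzig selector (Candès and Tao, 2007; Bickel et al., 2009). Restricted strong convexity and its extension along rays are standard (Negahban et al., 2012), as is the Gaussian averaging in Lemma 6.1. The new ingredients are the domination by $W^4$ and the replacement argument of Lemma 6.2. The main proof quotes no result from these papers.

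## 2 Stochastic Structured Bandits

In round $t$ the learner sees a context $X_t$, drawn from a fixed distribution independently of the past. The learner chooses $a_t\in\mathcal A$ and observes

$$
y_t=f(a_t,x_t^\top\beta)+\varepsilon_t .
$$

The mean reward is $r(a_t,x_t^\top\beta)$. The functions $f$ and $r$ are known, and each $f(a,\cdot)$ is continuous and nondecreasing. We cover both forms of the model in Li et al. (2020).

**Single index.** The context is the vector $X_t=x_t\in\mathbb R^d$, and $r$ is arbitrary. This includes dynamic pricing.

**Linear contextual bandits.** The context $X_t$ lists $K$ vectors in $\mathbb R^d$, one for each arm. Here $x_t$ is the vector of the arm played, and $f(a,z)=r(a,z)=z$.

The *greedy action* for $b\in\mathbb R^d$ maximizes the reward computed with $b$ in place of $\beta$. As usual, maximizers are assumed to exist, ties are broken by a fixed rule, and all selections are measurable. Let $\ell(X,u)\ge0$ be the reward lost in context $X$ by acting greedily for $\beta+u$ instead of $\beta$, and put

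$$
G(u)=\mathbb E\,\ell(X,u).
$$

We write $\mathrm{reg}_t$ for the reward lost in round $t$, and $\mathrm{Reg}(T)=\sum_{t\le T}\mathbb E\,\mathrm{reg}_t$.

Throughout, $d\ge2$, and $\beta\ne0$ has support $S$ with $|S|\le s\le d$. The sparse cone is $\mathcal C=\{u:\|u_{S^c}\|_1\le3\|u_S\|_1\}$. If $\|\beta+u\|_1\le\|\beta\|_1$, the triangle inequality gives $\|u_{S^c}\|_1\le\|u_S\|_1$. Hence

$$
\|\beta+u\|_1\le\|\beta\|_1\quad\Longrightarrow\quad u\in\mathcal C\ \text{ and }\ \|u\|_1\le2\sqrt s\,\|u\|_2. \tag{1}
$$

### 2.1 Uniformly informative actions

For a block $I$ of $n$ consecutive rounds, define

$$
F(u)=\frac1n\sum_{t\in I}x_t\big\{f(a_t,x_t^\top(\beta+u))-f(a_t,x_t^\top\beta)\big\}.
$$

**Definition 2.1 (Uniformly informative).** Let $c\in(0,1]$. Put $\mathcal U_n=\mathcal C$ for $n<d^2/c$, and $\mathcal U_n=\mathbb R^d$ otherwise. The actions are *uniformly informative* with constant $c$ if, under any policy, each block of length $n\ge s\log d/c$ satisfies

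$$
u^\top F(u)\ge c\|u\|_2^2\qquad\text{for all }u\in\mathcal U_n\text{ with }\|u\|_2\le1 \tag{2}
$$

with probability at least $1-e^{-cn}$.

**Remark 1 (Comparison with the source).** Display (6) of Li et al. restricts neither the direction of $u$ nor the sample size, so it cannot hold when $n<d$. We ask only for the two cases their proof uses: the cone when $n\gtrsim s\log d$, and all directions when $n\gtrsim d^2$.

That display is also printed with $\|u\|_1\le1$, although the result of Negahban et al. cited to verify it is stated for $\|u\|_2\le1$. The choice is immaterial when the slope of $f$ lies between two positive constants, since $u^\top F(u)$ is then comparable to a quadratic form. In general it matters, and Proposition 4.2 settles the $\ell_1$ version.

**Remark 2 (Monotonicity).** Li et al. treat $f$ as differentiable and injective in the index (their Section 5; see also their Section 8.1). Together with (2), this implies our assumption on $f$. Some global assumption is needed: if $f=\sin$ and the first covariate equals 1, then $\beta$ and $\beta+2\pi\mathbf e_1$ produce the same responses.

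## 3 An exploration-free algorithm

**Algorithm 1 (Li et al., 2020).** Fix $A>0$ and play arbitrarily in rounds 1 and 2. For $n=1,2,4,\dots$, do the following.

1. Set $I=\{n+1,\dots,2n\}$ and $\lambda=A\sqrt{\log d/n}$. Compute

$$
\widehat\beta\in\arg\min_b\Big\{\|b\|_1:\ \Big\|\frac1n\sum_{t\in I}x_t\big(y_t-f(a_t,x_t^\top b)\big)\Big\|_\infty\le\lambda\Big\}. \tag{3}
$$

2. In rounds $2n+1,\dots,4n$, play the greedy action for $\widehat\beta$.

The feasible set of (3) is closed, so a minimizer exists whenever it is nonempty. If it is empty, take $\widehat\beta=0$. The source divides the sum by $2n$, which only rescales $A$. Its proof needs $A$ to be sufficiently large, and we give an explicit threshold below.

## 4 Regret analysis

**Condition 4.1 (Sub-Gaussian errors and bounded contexts).** We have $\|x_t\|_\infty\le B$ and, for all real $\theta$,

$$
\mathbb E[e^{\theta\varepsilon_t}\mid X_t,a_t,\text{ the past}]\le e^{\sigma^2\theta^2/2}.
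$$

**Condition 4.2 (Restricted strong convexity).** The actions are uniformly informative with constant $c$.

**Condition 4.3 (Lipschitz condition on the reward).** Mean rewards are at most $R$ in absolute value. For some $\alpha\in[0,2]$, every integer $n\ge s\log d$ and every $\kappa>0$,

$$
\mathbb E\,M_n(\kappa)\le L_d\,\kappa^\alpha,\qquad\text{where}\quad M_n(\kappa)=\sup_{u\in\mathcal C,\ \|u\|_2\le\kappa}\ \frac1n\sum_{t=1}^n\ell(X_t,u).
$$

**Theorem 4.1 (Regret bound).** *Assume Conditions 4.1–4.3 and let $A\ge5B\sigma$. For all $T\ge2$, Algorithm 1 satisfies*

$$
\mathrm{Reg}(T)\le c_1\begin{cases}Rs\log d+L_d\,(s\log d)\log T,&\alpha=2,\\[2pt] Rs\log d+L_d\,(s\log d)^{\alpha/2}\,T^{1-\alpha/2},&0\le\alpha<2,\end{cases}
$$

*where $c_1$ depends only on $A$, $c$ and $\alpha$. Moreover, for a constant $C$ depending only on $A$ and $c$, every round satisfies*

$$
\mathbb E\,\mathrm{reg}_t\le C\left[R\min\Big\{1,\Big(\frac{s\log d}{t}\Big)^2\Big\}+L_d\Big(\frac{s\log d}{t}\Big)^{\alpha/2}\right]. \tag{4}
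$$

### 4.1 Curvature on the $\ell_1$ ball

With the smaller ball, the term that grows with $T$ is unchanged, but the initial cost is larger.

**Proposition 4.2.** *Replace $\|u\|_2\le1$ by $\|u\|_1\le1$ in (2).*

*(a) The bound on $\mathrm{Reg}(T)$ in Theorem 4.1 holds with $Rs^2\log d$ in place of $Rs\log d$.*

*(b) Fix $A\ge10$. For all large $d$, there is an instance of the three conditions with $s=d$, $B=2$, $\sigma=R=1$, $\alpha=2$, $L_d=12\sqrt d$ and an absolute constant $c$, for which*

$$
\mathrm{Reg}(T)\ge(T-2)/4\qquad\text{at }T=\lfloor s^2\log d\rfloor .
$$

*In this instance, for every $n\ge s\log d$, the curvature inequality holds on the whole $\ell_1$ unit ball with probability at least $1-e^{-n}$.*

In part (b) the regret is of order $d^2\log d$, while the expression in Theorem 4.1 is $O(d^{3/2}\log^2d)$. Thus the $\ell_1$ reading of the original statement is false, and the factor $s^2$ in part (a) is sharp.

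## 5 Summary

The regret bound of Li et al. (2020) follows from a fourth-moment bound for the noise and one pathwise inequality valid for all episode lengths. Every polynomial loss in the dimension is absorbed into $W$. The fourth power makes the term involving $R$ summable over time, and its sum is the initial cost $Rs\log d$.

## 6 Proof

Fix an episode length $n$, with block $I$ and tuning parameter $\lambda$ as in Algorithm 1. Put $\widehat u=\widehat\beta-\beta$ and

$$
\xi=\frac1n\sum_{t\in I}x_t\varepsilon_t,\qquad \gamma=\|\xi\|_\infty,\qquad \delta=\sqrt s\,\lambda,\qquad W=\begin{cases}1,&\gamma\le\lambda,\\ d\gamma/\lambda,&\gamma>\lambda.\end{cases}
$$

In this notation, $\beta+u$ is feasible for (3) exactly when $\|F(u)-\xi\|_\infty\le\lambda$. Let $\mathcal E$ be the event (2), taken to be the whole sample space if $n<s\log d/c$. Then $\mathbb P(\mathcal E^c)\le e^{-cn}$.

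**Lemma 6.1.** $\mathbb EW^4\le3$.

*Proof.* Successive conditioning gives $\mathbb Ee^{\theta\xi_j}\le e^{\theta^2B^2\sigma^2/(2n)}$. Take $\theta=g\sqrt{10n}/A$ and average over an independent standard normal $g$. Since $A\ge5B\sigma$,

$$
\mathbb E\,d^{\,5\xi_j^2/\lambda^2}=\mathbb E\,e^{5n\xi_j^2/A^2}\le\mathbb E\,e^{g^2/5}=\sqrt{5/3}\le2 .
$$

Summing over $j$ shows that $V=\gamma^2/\lambda^2$ satisfies $\mathbb E\,d^{5V}\le2d$. When $V>1$, we have $W^4=d^4V^2\le d^4e^{2(V-1)}\le d^{5V-1}$. Hence $\mathbb EW^4\le1+2$. ∎

**Lemma 6.2.** *For $u\in\mathcal C$, $G(u)\le L_d\|u\|_2^\alpha$. For every $u\in\mathbb R^d$, $G(u)\le d^2L_d(2\|u\|_1)^\alpha$.*

*Proof.* We may assume $u\ne0$. The first claim is immediate from Condition 4.3. For the second, fix a context. We find $v\in\mathcal C$ with $\|v\|_2\le2\|u\|_1$ that gives the same greedy action as $u$.

In the single index model, choose $i\in S$ and $j$ with $|x_j|=\|x\|_\infty$. Choose the signs in $w=\pm\mathbf e_i\pm\mathbf e_j$ so that $x^\top w=|x_i|+|x_j|$. Since $|x^\top u|\le\|x\|_\infty\|u\|_1$, we have $x^\top u=\theta x^\top w$ for some $|\theta|\le\|u\|_1$. Take $v=\theta w\in\mathcal C$.

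In the linear contextual model, positive rescaling of the parameter preserves the greedy action. If $\|\beta+u\|_1\le\|\beta\|_1$, take $v=u$. Otherwise shrink $\beta+u$ to a vector $\beta+v$ of $\ell_1$ norm $\|\beta\|_1$. In both cases $v\in\mathcal C$ by (1), and $\|v-u\|_1\le\|u\|_1$.

As $\ell\ge0$, it follows that $\ell(X_1,u)\le d^2M_{d^2}(2\|u\|_1)$. Take expectations and apply Condition 4.3, noting that $d^2\ge s\log d$. ∎

**Lemma 6.3.** *Let $c_0=\min\{c/9,\,A\sqrt c/2\}$. On $\mathcal E\cap\{\delta W\le c_0\}$, the program (3) is feasible and*

$$
G(\widehat u)\le L_d\,(4\delta/c)^\alpha\,W^4 .
$$

*Proof.* The bound $\delta W\le c_0$ gives $n\ge4W^2s\log d/c$, so (2) applies. Since $f$ is nondecreasing, so is $\theta\mapsto u^\top F(\theta u)$. Scaling $u$ into the unit ball therefore shows that, whenever $u\in\mathcal U_n$ and $\beta+u$ is feasible,

$$
c\|u\|_2\min\{1,\|u\|_2\}\le u^\top F(u)\le(\lambda+\gamma)\|u\|_1. \tag{5}
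$$

Suppose $\gamma\le\lambda$. Then $\beta$ is feasible, so (1) applies to $\widehat u$, and the right side of (5) is at most $4\delta\|\widehat u\|_2$. As $4\delta<c$, we get $\|\widehat u\|_2\le4\delta/c$. The first part of Lemma 6.2 gives the claim.

Suppose $\gamma>\lambda$. Then $W\ge d$, so $n\ge d^2/c$ and $\mathcal U_n=\mathbb R^d$. Also $2d\gamma\le2\delta W<c$. By continuity of $f$, the map $F-\xi$ is the gradient of a $C^1$ function. On the unit sphere, its outward derivative is

$$
u^\top(F(u)-\xi)\ge c-\sqrt d\,\gamma>0 .
$$

Its minimum over the unit ball is therefore attained at an interior point. There $F=\xi$, which proves feasibility. Now (5) and $\|\widehat u\|_1\le\sqrt d\,\|\widehat u\|_2$ give $\|\widehat u\|_1\le2d\gamma/c\le2\delta W/c$. By the second part of Lemma 6.2,

$$
G(\widehat u)\le d^2L_d(4\delta W/c)^\alpha\le L_d(4\delta/c)^\alpha W^4. \qquad ∎
$$

*Proof of Theorem 4.1.* We always have $G\le2R$, and $(\delta W/c_0)^4>1$ when $\delta W>c_0$. Lemma 6.3 thus gives, on the whole sample space,

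$$
G(\widehat u)\le\big\{L_d(4\delta/c)^\alpha+2R(\delta/c_0)^4\big\}W^4+2R\,\mathbf 1(\mathcal E^c). \tag{6}
$$

For $2n<t\le4n$, the context $X_t$ is independent of $\widehat u$. By Lemma 6.1,

$$
\mathbb E\,\mathrm{reg}_t=\mathbb E\,G(\widehat u)\le3L_d(4\delta/c)^\alpha+6R(\delta/c_0)^4+2Re^{-cn}.
$$

Here $\delta^2\le4A^2s\log d/t$ and $e^{-cn}\le(cn)^{-2}\le16/(ct)^2$. Combining this with $\mathrm{reg}_t\le2R$, which also covers $t=1,2$, proves (4).

Finally, sum (4) over $t\le T$. With $D=s\log d$,

$$
\sum_{t\ge1}\min\{1,D^2/t^2\}\le\int_0^\infty\min\{1,D^2/t^2\}\,dt=2D .
$$

The sum $\sum_{t\le T}t^{-\alpha/2}$ is at most $3\log T$ for $\alpha=2$, and at most $T^{1-\alpha/2}/(1-\alpha/2)$ for $\alpha<2$. ∎

### 6.1 Proof of Proposition 4.2

*Proof of (a).* We check that Lemma 6.3 holds under the stronger restriction $\sqrt s\,\delta W\le c_0$. When $\gamma>\lambda$, feasibility follows by minimizing over the $\ell_1$ ball, on whose boundary $u^\top(F(u)-\xi)\ge c/d-\gamma>0$.

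If $\|\widehat u\|_1>1$, scaling $\widehat u$ into that ball would give

$$
c\le(\lambda+\gamma)\frac{\|\widehat u\|_1^2}{\|\widehat u\|_2^2}\le\begin{cases}8s\lambda,&\gamma\le\lambda,\\2d\gamma,&\gamma>\lambda.\end{cases}
$$

Both values are at most $8\sqrt s\,\delta W<c$, a contradiction. So $\|\widehat u\|_1\le1$, inequality (5) holds for $\widehat u$, and the lemma follows as before. In (6), the term $(\delta/c_0)^4$ becomes $(\sqrt s\,\delta/c_0)^4$. Sum the term involving $R$ with $D=s^2\log d$. ∎

Part (b) uses two standard facts.

* **(F1)** A nonzero linear form in a uniform point of a cube has a log-concave density. A log-concave density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$ (Lovász and Vempala, 2007, Section 5).
* **(F2)** Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Over a class of sets of VC dimension $m$, we have $\sup(P_n-P)\le C\sqrt{m/n}+z$ with probability at least $1-e^{-2nz^2}$, where $C$ is absolute. This combines Vershynin (2018, Theorem 8.3.23) with the bounded differences inequality.

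*Proof of (b).* Let $\mathbf 1$ be the all-ones vector and $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$. Let $w$ be uniform on $[-1,1]^d$. Take independent standard normal noise, $\mathcal A=\{0,1\}$, and

$$
\beta=\mathbf 1,\qquad x=\Pi w+\mathbf 1/d,\qquad f(a,z)=\tanh(d(z-1)),\qquad r(a,z)=a\tanh(2z-1).
$$

Then $x^\top\beta=1$, $\|x\|_\infty\le2$ and $\|x\|_2^2\le2d$. In particular, Condition 4.1 holds.

*Reward condition.* We have $\ell(x,u)\le\mathbf 1(x^\top u\le-1/2)\le4(x^\top u)^2$. The matrix $\Sigma=\mathbb Exx^\top=\Pi/3+\mathbf 1\mathbf 1^\top/d^2$ has operator norm at most 1. For $n\ge d$, its empirical version satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le4d^2/n\le4d$. Thus

$$
\mathbb EM_n(\kappa)\le4(1+2\sqrt d)\kappa^2\le12\sqrt d\,\kappa^2 .
$$

*Curvature.* Put $\eta=10^{-3}$. We claim that $\mathbb P(|x^\top u|<\eta\|u\|_\infty)\le0.04$ for every $u\ne0$. Normalize $\|u\|_\infty=1$ and write $x^\top u=w^\top\Pi u+\bar u$, where $\bar u$ is the mean of the coordinates of $u$. If $\|\Pi u\|_2\ge0.1$, (F1) bounds the probability by $20\sqrt3\,\eta<0.04$. Otherwise $|\bar u|>0.9$, and Chebyshev's inequality proves the claim.

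Slabs are intersections of two half-spaces, so they have VC dimension $O(d)$. Apply (F2) with $z=1/\sqrt2$, for large $d$ and $n\ge d\log d$. With probability at least $1-e^{-n}$, every $u$ has $|x_t^\top u|\ge\eta\|u\|_\infty$ for at least $n/5$ indices $t$.

Now $h\tanh(dh)\ge\frac12\min\{dh^2,|h|\}$ for all real $h$. For $\|u\|_1\le1$, we also have $\|u\|_2^2\le\min\{d\|u\|_\infty^2,\|u\|_\infty\}$. Hence $u^\top F(u)\ge(\eta^2/10)\|u\|_2^2$ on the whole $\ell_1$ unit ball.

*Regret.* At $b=0$, the vector constrained in (3) is

$$
\xi+\tanh(d)\Big(\frac1n\sum_{t\in I}\Pi w_t+\frac{\mathbf 1}{d}\Big).
$$

For $n\le d^2\log d$, we have $1/d\le\lambda/3$. Both random averages have sub-Gaussian coordinates with variance proxy $4/n$. Each therefore exceeds $\lambda/3$ in the maximum norm with probability at most $2d^{1-A^2/72}$, which tends to zero.

For large $d$, it follows that $\widehat\beta=0$ with probability at least $1/2$ in each such episode. The algorithm then plays $a=0$ and loses $\tanh1>1/2$ per round. Every round $3\le t\le T$ thus has expected regret at least $1/4$. ∎
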